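# On the Size of the Set of Tikhonov Regularized Solutions to Parametric Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pseudomonotone equilibrium problem in a Hilbert space whose feasible set depends on $m$ real parameters through a bounded multifunction with convex graph. The bifunction is convex in its second variable and bounded above. We show that the Tikhonov regularized solutions, for all parameters in a ball interior to the parameter domain and all regularization parameters at least $\varepsilon$, can be covered by $O(\varepsilon^{-(m+1)/2}r^{-(m+2)})$ sets of diameter $r$ as $\varepsilon,r\to0$. Inexact solutions are included when the ratio of tolerance to regularization parameter is at most $r^2/4$. Both exponents are optimal over this class. For fixed $\varepsilon$, the largest possible Hausdorff dimension of the set of exact regularized solutions is $m+2$, against $m$ for monotone problems. For variational inequalities whose operator is pseudomonotone on the whole space and $\alpha$-Hölder on bounded sets, it is $m+\min\{2,1/\alpha\}$.

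2020 Mathematics Subject Classification. 49J40, 90C31, 90C33, 28A78.

Key words. Pseudomonotone equilibrium problem, inexact Tikhonov regularization, convex perturbation, covering number, Hausdorff dimension.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms, $\overline B(x,r)$ for closed balls, and $V$ for the closed unit ball of $\mathbb R^m$, $m\ge1$. Given convex sets $K(v)\subset\mathcal H$, $v\in2V$, and a bifunction $f$ with $f(x,x)=0$, the parametric equilibrium problem is

$$\text{Find } x\in K(v)\text{ such that } f(x,y)\ge0\quad\forall y\in K(v).\tag{1}$$

The Tikhonov method fixes a guess $x^g$ and replaces $f$ by

$$f_\varepsilon(x,y):=f(x,y)+\varepsilon\langle x-x^g,y-x\rangle .$$

A point $x\in K(v)$ is a *$\delta$-solution* of the regularized problem if $f_\varepsilon(x,y)\ge-\delta$ for all $y\in K(v)$. These points form the set $S_\delta(K(v),f_\varepsilon)$.

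When $f$ is only pseudomonotone, $f_\varepsilon$ need not be pseudomonotone, and the regularized problem may have many solutions. Hung and Muu [8], continuing [7, 13], proved that the method converges nevertheless. For a fixed solvable problem satisfying standard convexity and semicontinuity assumptions, arbitrary $\delta$-solutions tend to the solution $x(v)$ nearest to $x^g$ as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. To discuss stability they let the feasible set vary, as in [10], through a multifunction with convex graph, and argued that $x(v)$ is continuous at $v=0$.

This last assertion fails, and the points $x(v)$ can accumulate at every point of an infinite-dimensional ball (Example 2.4). The stabilizing effect of the method must therefore be sought at positive $\varepsilon$, where uniqueness is lost. This leads to our question.

*How large is the set of all regularized solutions of all the perturbed problems, and how fast does it grow as $\varepsilon\to0$?*

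Let $\Sigma_\varepsilon:=\bigcup_{v\in V}S_0(K(v),f_\varepsilon)$. Assume that $K$ has a bounded convex graph, and that $f$ is bounded above and convex in its second variable. We prove that $\Sigma_\varepsilon$ is covered by $O(\varepsilon^{-(m+1)/2}r^{-(m+2)})$ sets of diameter $r$, whatever the dimension of $\mathcal H$. Neither exponent can be lowered. Under the same assumptions we determine the largest possible Hausdorff dimension in four classes.

| Problem | Set | Largest dimension |
|---|---|---|
| monotone | $\Sigma_\varepsilon$, $\varepsilon>0$ | $m$ |
| strongly pseudomonotone, not regularized | $\Sigma_0$ | $m+1$ |
| operator pseudomonotone on $\mathcal H$ and $\alpha$-Hölder on bounded sets | $\Sigma_\varepsilon$, $\varepsilon>0$ | $m+\min\{2,1/\alpha\}$ |
| pseudomonotone | $\Sigma_\varepsilon$, $\varepsilon>0$ | $m+2$ |

Quantitative stability of such problems has mostly been studied through Hölder estimates under strong monotonicity or strong pseudomonotonicity (see [1, 2, 4, 15]). Those hypotheses can fail for $f_\varepsilon$. Where they hold, the usual exponent $1/2$ for Lipschitz moving constraints gives the dimension bound $2m$. Our results show that, for a convex graph, the excess over $m$ is at most two, however many parameters there are.

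The closest earlier work known to us is by Ross and Witt Nyström [12]. They used Minty's parametrization [9] to prove that minimizers of parametric strongly convex programs are differentiable almost everywhere. The first row of the table follows from that classical device and is included for comparison. In the other rows the Lagrange multipliers need not be monotone in $v$, and the main step is a substitute for the parametrization (Lemma 3.2). For a single convex program, the Tikhonov path can already have infinite length; see Bolte and Pauwels [5], who extend an example of Torralba.

Section 2 contains the assumptions, two elementary tools and the example. In Section 3 we prove the covering estimate, show that it is sharp, and then treat variational inequalities.

## 2. Preliminaries

**Definition 2.1.** A bifunction $f$ on a convex set $D$ is called

a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in D$;

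b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

c) *strongly pseudomonotone* with modulus $\mu>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\mu\|x-y\|^2$.

An operator $T$ has one of these properties if $f(x,y)=\langle T(x),y-x\rangle$ has it.

Each of the three properties implies

$$\min\{f(x,y),f(y,x)\}\le0\quad\forall x,y\in D.\tag{2}$$

Our standing assumptions are the following.

$(B_1)$ The multifunction $K$ has nonempty values on $2V$ and a convex graph, and the convex set $D:=\bigcup_{v\in2V}K(v)$ lies in $\overline B(x^g,R)$.

$(B_2)$ For all $x,y\in D$ we have $f(x,x)=0$ and $f(x,y)\le M$, and $f(x,\cdot)$ is convex on $D$.

The perturbations in [8, Lemma 3.6], with parameter space $\mathbb R^m$, satisfy $(B_1)$. Our covering estimate needs no continuity of $f$. The examples will also satisfy the conditions used in [8]:

$(A)$ $f(\cdot,y)$ is weakly upper semicontinuous, and $f(x,\cdot)$ is convex and lower semicontinuous.

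Let $N(E,r)$ be the least number of sets of diameter at most $r$ that cover $E$, and let $\dim E$ be the Hausdorff dimension of $E$. The next facts follow from the definition of Hausdorff measure and countable subadditivity.

**Proposition 2.2.** *Let $d,C,r_0>0$.*

a) *If $N(E,r)\le Cr^{-d}$ for $0<r\le r_0$, then $E$ has finite $d$-dimensional Hausdorff measure.*

b) *Let $\nu$ be a finite nonzero measure on a set $P$, and let $X:P\to E$. Suppose that $X^{-1}(U)$ has outer measure at most $Cr^d$ whenever $\operatorname{diam}U\le r$ and $0<r\le r_0$. Then $N(E,r)\ge\nu(P)/(Cr^d)$ for these $r$, and $E$ has positive $d$-dimensional Hausdorff measure.*

The convexity of the graph provides Lagrange multipliers.

**Proposition 2.3.** *Assume $(B_1)$. Let $v\in V$, and let $h:D\to\mathbb R$ be convex, with $h\le L$ on $D$ and $h\ge-\eta$ on $K(v)$. Then there is $\xi\in\mathbb R^m$ such that $|\xi|\le L+\eta$ and*

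$$h(y)\ge\langle\xi,u-v\rangle-\eta\quad\forall u\in2V,\ y\in K(u).$$

*Proof.* The function $\varphi(u):=\inf_{K(u)}h$ is convex and at most $L$ on $2V$, and $\varphi(v)\ge-\eta$. As $v$ is interior to $2V$, the function $\varphi$ is proper and has a subgradient $\xi$ at $v$ [11, Theorems 7.2 and 23.4]. This gives the inequality. If $\xi\ne0$, the choice $u=v+\xi/|\xi|$ gives the bound on $|\xi|$. ■

Nothing like our results holds for the limit of the method.

**Example 2.4.** Let $B$ be the closed unit ball of a separable Hilbert space $\mathcal H_0\neq\{0\}$, and let $\{b_j\}_{j\ge1}$ be dense in $B$. Take $m=1$, $\mathcal H=\mathbb R\times\mathcal H_0$, $K(v)=\{v\}\times B$, $x^g=0$ and $v_j=2^{-j}$. The function

$$h(u,b):=\max\Big\{u^2,\ \sup_j\big[2v_ju-v_j^2+\tfrac18v_j^2\|b-b_j\|\big]\Big\}$$

is convex, continuous and bounded on bounded sets. So $f(x,y):=h(y)-h(x)$ is monotone and satisfies $(A)$ and $(B_2)$.

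If $b\in B$ and $|u-v_j|\ge v_j/2$, the $j$-th bracket is at most $u^2$. Hence, for $b\in B$,

$$h(0,b)=0,\qquad h(v_j,b)=v_j^2+\tfrac18v_j^2\|b-b_j\| .$$

Thus $x(0)=0$ and $x(v_j)=(v_j,b_j)$. Every point of $\{0\}\times B$ is a cluster point of $x(v)$ as $v\to0$.

For $\mathcal H_0=\mathbb R$, the solution mapping is upper semicontinuous with compact convex values. The continuity statement following Remark 3.5 of [8] therefore needs further hypotheses. The convergence theorems of [8] do not use that statement.

## 3. Main results

### 3.1. A covering estimate for the inexact Tikhonov regularization

For $\varepsilon>0$ and $\eta\ge0$, put

$$\Sigma(\varepsilon,\eta):=\bigcup_{v\in V}\ \bigcup_{\lambda\ge\varepsilon}S_{\eta\lambda}(K(v),f_\lambda),\qquad A:=1+\frac{M}{\varepsilon R^2}.$$

Thus $\eta$ bounds the ratio of tolerance to regularization parameter, and $\Sigma_\varepsilon\subset\Sigma(\varepsilon,0)$.

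In proving upper bounds we assume $x^g=0$ and $R=1$. This is achieved by the substitution $x=x^g+R\hat x$, after dividing $f$, $M$ and $\eta$ by $R^2$. The symbols $C_m,c_m$ denote positive constants depending only on $m$. For two values $z,z'$ of a variable we write $\Delta z=z'-z$ and $\bar z=(z+z')/2$.

For pairs $(p,n)$ and $(p',n')$ of vectors in a Euclidean space, define

$$Q:=\max\{\langle n,p'-p\rangle,\ \langle n',p-p'\rangle\}.$$

The first lemma controls distances in $\mathcal H$ by this finite-dimensional quantity.

**Lemma 3.1.** *Assume $(B_1)$, $(B_2)$, $x^g=0$, $R=1$ and $\eta\le1/4$. Let $x\in S_{\eta\lambda}(K(v),f_\lambda)$, where $v\in V$ and $\lambda\ge\varepsilon$. Then there is $\xi\in\mathbb R^m$ with $|\xi|\le A$ such that, with*

$$s:=\tfrac12\|x\|^2,\qquad p:=(v,s),\qquad n:=(-\xi,1),$$

*we have*

$$\lambda^{-1}f(x,x')\ge\tfrac12\|x'-x\|^2-\langle n,p'-p\rangle-\eta\tag{3}$$

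*for all $v'\in V$ and $x'\in K(v')$, where $p'=(v',\frac12\|x'\|^2)$. If $f$ is pseudomonotone, any two points of $\Sigma(\varepsilon,\eta)$ and their pairs $(p,n)$, $(p',n')$ satisfy*

$$\|x'-x\|^2\le2Q+2\eta.\tag{4}$$

*Proof.* The convex function $h(y)=\lambda^{-1}f(x,y)+\langle x,y-x\rangle$ is at least $-\eta$ on $K(v)$. On $D$ it is at most $M/\varepsilon+\|x\|-\|x\|^2\le M/\varepsilon+1/4$. Proposition 2.3 and the identity

$$\langle x,x'-x\rangle=\tfrac12\|x'\|^2-\tfrac12\|x\|^2-\tfrac12\|x'-x\|^2$$

give (3). Now write (3) for each of the two points, with its own regularization parameter. By (2), one of the two left sides is nonpositive, and (4) follows. ■

It remains to divide the pairs into few classes on which $Q$ is small. We combine a net in Minty's variable, in the spirit of Dudley's approximation of convex bodies [6], with one scalar variable adapted to each point of the net.

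**Lemma 3.2.** *Let $l\ge0$, $0<\rho\le1$ and $b_1,\dots,b_l\in[\rho,1]$. Consider the pairs $p=(u,t)$, $n=(-\zeta,1)$ in $\mathbb R^l\times\mathbb R$ with $|u_i|\le b_i$, $|\zeta_i|\le b_i$ and $|t|\le1$. They can be divided into at most $C_l\,b_1\cdots b_l\,\rho^{-(l+2)}$ classes so that $Q\le3\rho^2$ for any two pairs in one class.*

*Proof.* For two pairs put $\tau:=\Delta t-\langle\bar\zeta,\Delta u\rangle$. Then

$$\langle n,p'-p\rangle=\tfrac12\langle\Delta\zeta,\Delta u\rangle+\tau,\qquad
\langle n',p-p'\rangle=\tfrac12\langle\Delta\zeta,\Delta u\rangle-\tau.\tag{5}$$

The vector $w:=u+\zeta$ lies in the box $\prod_i[-2b_i,2b_i]$, which contains a $\rho$-net of at most $C_l\prod_i(b_i/\rho)$ points. Assign to each pair a point $w_0$ of the net with $|w-w_0|\le\rho$, and set

$$\sigma:=t+\tfrac12|u-w_0|^2\in[-1,\,1+9l/2].$$

For two pairs with the same $w_0$ we have $\Delta\sigma=\Delta t+\langle\bar u-w_0,\Delta u\rangle$. Hence $\tau=\Delta\sigma-\langle\bar w-w_0,\Delta u\rangle$. Since also $\Delta\zeta=\Delta w-\Delta u$, we obtain

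$$|\tau|\le|\Delta\sigma|+\rho|\Delta u|,\qquad\langle\Delta\zeta,\Delta u\rangle\le2\rho|\Delta u|-|\Delta u|^2.\tag{6}$$

Cut the range of $\sigma$ into at most $C_l\rho^{-2}$ intervals of length at most $\rho^2$. Classify the pairs by $w_0$ and by the interval containing $\sigma$. Within one class, (5) and (6) give

$$2Q=\langle\Delta\zeta,\Delta u\rangle+2|\tau|\le4\rho|\Delta u|-|\Delta u|^2+2\rho^2\le6\rho^2.\qquad■$$

**Theorem 3.3.** *Assume $(B_1)$ and $(B_2)$. Let $\varepsilon>0$ and $0<r\le R$.*

a) *If $f$ is pseudomonotone on $D$ and $0\le\eta\le r^2/4$, then*

$$N\big(\Sigma(\varepsilon,\eta),r\big)\le C_m\,A^{(m+1)/2}\,(R/r)^{m+2}.$$

*In particular, $\Sigma(\varepsilon,0)$ is relatively compact in norm and has finite $(m+2)$-dimensional Hausdorff measure, and $\dim\bigcup_{\varepsilon>0}\Sigma_\varepsilon\le m+2$.*

b) *If $f$ is monotone on $D$, then $N(\Sigma_\varepsilon,r)\le C_mA^{m/2}(R/r)^m$.*

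c) *If $f$ is strongly pseudomonotone on $D$ with modulus $\mu$, then*

$$N(\Sigma_0,r)\le C_m\Big(1+\frac{M}{\mu r^2}\Big)^{(m+1)/2}.$$

*Proof.* a) For each point of $\Sigma(\varepsilon,\eta)$ fix $v,\lambda,\xi$ as in Lemma 3.1. By (4), any class on which $Q\le3r^2/16$ has diameter at most $r$.

For the points with $\max_i|\xi_i|\le1$, apply Lemma 3.2 with $l=m$, $(u,t)=(v,s)$, $\zeta=\xi$, all $b_i=1$ and $\rho=r/4$. It gives at most $C_mr^{-(m+2)}$ such classes.

Group the remaining points by an index $i$ maximizing $|\xi_i|$, by the sign of $\xi_i$, and by the number $a\in\{2,4,8,\dots\}$ with $a/2<|\xi_i|\le a$. Note that $a<2A$. Within one group put

$$t=-v_i\operatorname{sign}\xi_i,\qquad
u=\Big((v_j)_{j\ne i},\ \frac{2s}{\sqrt a}\Big),\qquad
\zeta=\frac1{|\xi_i|}\Big((\xi_j)_{j\ne i},\ -\frac{\sqrt a}2\Big).$$

For two points of the group,

$$\langle n,p'-p\rangle=|\xi_i|\,\big(\Delta t-\langle\zeta,\Delta u\rangle\big),$$

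and likewise with the points interchanged. Since $0\le s\le1/2$, Lemma 3.2 applies with

$$l=m,\qquad b_1=\dots=b_{m-1}=1,\qquad b_m=a^{-1/2},\qquad\rho=\frac r{4\sqrt a}.$$

It divides the group into at most

$$C_ma^{-1/2}(\sqrt a/r)^{m+2}=C_ma^{(m+1)/2}r^{-(m+2)}$$

classes. On each of them the original quantity $Q$ is at most $3a\rho^2=3r^2/16$. Summing over $i$, the two signs and the powers $a<2A$ of $2$ proves the estimate. The other assertions follow from it and Proposition 2.2.a).

b) Take $\lambda=\varepsilon$ and $\eta=0$, and add (3) for two points of $\Sigma_\varepsilon$. Monotonicity gives

$$\|\Delta x\|^2\le\langle\Delta\xi,\Delta v\rangle\le\tfrac14\big|\Delta\big(\sqrt A\,v+\xi/\sqrt A\big)\big|^2 .$$

The vector $\sqrt A\,v+\xi/\sqrt A$ lies in a ball of radius $2\sqrt A$ in $\mathbb R^m$. Covering this ball proves b).

c) Let $x$ solve (1) with $v\in V$. Proposition 2.3 gives $\xi$ with $|\xi|\le M$ and $f(x,y)\ge\langle\xi,u-v\rangle$ for $y\in K(u)$.

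For two solutions $x,x'$ we have $\bar x\in K(\bar v)$, and $f(\bar x,x)+f(\bar x,x')\ge0$ by convexity. If, say, $f(\bar x,x)\ge0$, then

$$\tfrac12\langle\xi,v'-v\rangle\le f(x,\bar x)\le-\tfrac\mu4\|\Delta x\|^2.$$

In either case $\mu\|\Delta x\|^2\le2Q$, where $Q$ is now formed from $p=v$ and $n=-\xi$.

All solutions with $\xi=0$ therefore coincide, and we may assume $M>0$. Group the others by an index $i$ maximizing $|\xi_i|$ and by the sign of $\xi_i$. Put $t=-v_i\operatorname{sign}\xi_i$, $u=(v_j)_{j\ne i}$ and $\zeta=(\xi_j/|\xi_i|)_{j\ne i}$. Lemma 3.2, with $l=m-1$ and all $b_j=1$, gives at most $C_m\rho^{-(m+1)}$ classes on which $Q\le3M\rho^2$. The choice $\rho=\min\{1,r\sqrt{\mu/(6M)}\}$ completes the proof. ■

**Remark 3.4.** (i) The condition on $\eta$ has the right order. If $f=0$ and $K(v)=\overline B(x^g,\sqrt{\eta/2})$, then $\Sigma(\varepsilon,\eta)$ is this whole ball. In infinite dimensions it has no finite cover by sets of diameter $r<\sqrt\eta$.

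(ii) Convexity of the graph cannot be replaced by Lipschitz dependence on $v$. The kernel $(1+|v-v'|)^{-1}=\int_0^\infty e^{-t}e^{-t|v-v'|}\,dt$ is positive definite. So it equals $\langle G(v),G(v')\rangle$ for some unit vectors $G(v)$ in a Hilbert space. The bounded sets

$$K(v):=\overline{\operatorname{conv}}\,\{(1+|v-u|)G(u):u\in2V\}$$

are $1$-Lipschitz in $v$ for the Hausdorff distance. Moreover, $G(v)\in K(v)$ and $\langle G(v),\cdot\rangle=1$ on $K(v)$. For $f=0$ and $x^g=0$, the regularized solution is therefore $G(v)$. As $\|G(v)-G(v')\|^2$ is comparable to $|v-v'|$, we get $\dim\Sigma_\varepsilon=2m$, which exceeds $m+2$ for $m\ge3$.

### 3.2. Sharpness of the estimate

The bound is attained by exact solutions, with a single regularization parameter and with feasible sets that are translates of one another. The space is infinite-dimensional and the bifunction depends on $\varepsilon$, but $R$ and $M$ do not.

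**Theorem 3.5.** *For every $m\ge1$ there are a Hilbert space $\mathcal H$ and closed convex sets $K(v)$, satisfying $(B_1)$ with $x^g=0$ and $R=3$, with the following property. For every $\varepsilon\in(0,1]$:*

a) *some pseudomonotone bifunction on $\mathcal H$ satisfies $(A)$, $(B_2)$ with $M=7$, and*

$$N(\Sigma_\varepsilon,r)\ge c_m\,\varepsilon^{-(m+1)/2}r^{-(m+2)}\quad\forall r\in(0,1/2],$$

*and its set $\Sigma_\varepsilon$ has positive $(m+2)$-dimensional Hausdorff measure;*

b) *some monotone bifunction satisfies the same assumptions, $N(\Sigma_\varepsilon,r)\ge c_m\varepsilon^{-m/2}r^{-m}$ for these $r$, and $\dim\Sigma_\varepsilon=m$.*

*Proof.* The function $e^{-|p|^2-|t|}$ on $\mathbb R^m\times\mathbb R$ is the characteristic function of the product of a Gaussian and a Cauchy distribution. Hence there are unit vectors $\Gamma(p,t)$ in a real Hilbert space $\mathcal H_0$ with

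$$\langle\Gamma(p,t),\Gamma(p',t')\rangle=e^{-|p-p'|^2-|t-t'|}.$$

Let $\mathcal H=\mathbb R^m\times\mathbb R\times\mathcal H_0$, with points $x=(u,a,y)$. Put

$$K(v)=\{v\}\times[0,1]\times\overline B(0,1),\qquad k=\varepsilon^{-1/2}.$$

a) We first construct the bifunction. For $\theta\in\mathbb R$ let

$$g(\theta,x):=\sup_{p\in\mathbb R^m,\ t\ge\theta}\big\{2k\langle p,u\rangle-|p|^2-t-\langle\Gamma(p,t),y\rangle\big\}-a-\theta .$$

Then

$$\big|g(\theta,x)-(k^2|u|^2-a-2\theta)\big|\le\|y\|.\tag{7}$$

The function $g$ is convex and lower semicontinuous in $x$, and strictly decreasing in $\theta$. Shifting $t$ shows that

$$|g(\theta',x)-g(\theta,x)|\le2|\Delta\theta|+\|y\|\sqrt{2|\Delta\theta|}.$$

Together with (7), this shows that $g(\cdot,x)$ has a unique zero $\theta(x)$. The sets $\{x:\theta(x)\le\theta\}=\{x:g(\theta,x)\le0\}$ are closed and convex, so $\theta(\cdot)$ is weakly lower semicontinuous. Define

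$$f(x,x'):=\varepsilon\max\{a,\tfrac12\}\,g(\theta(x),x').$$

Since $f(x,x')$ has the sign of $\theta(x')-\theta(x)$, the bifunction vanishes on the diagonal and is pseudomonotone. The last factor is weakly upper semicontinuous in $x$, and its coefficient is positive and weakly continuous. So $(A)$ holds. For $x,x'\in D$, the equality $g(\theta(x),x)=0$ and (7) give $f(x,x')\le\varepsilon(4k^2+3)\le7$.

Next we exhibit regularized solutions. For $(v,a)\in P:=\{\frac12\le|v|\le1\}\times[\frac12,1]$, put

$$\theta=\tfrac12k^2|v|^2-a,\qquad x=X(v,a):=\big(v,\ a,\ a\Gamma(kv,\theta)\big).$$

At this point the expression under the supremum equals

$$k^2|v|^2-\theta-(d+ae^{-d}),\qquad\text{where } d=|p-kv|^2+t-\theta\ge0.$$

As $a\le1$, it is largest at $(p,t)=(kv,\theta)$. Thus $g(\theta,x)=k^2|v|^2-2\theta-2a=0$, that is, $\theta(x)=\theta$. Using the same $(p,t)$ at $x'=(v,a',y')\in K(v)$, we find

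$$f(x,x')\ge-\varepsilon a\big[(a'-a)+\langle\Gamma(kv,\theta),y'-y\rangle\big]=-\varepsilon\langle x,x'-x\rangle .$$

Hence $X(P)\subset\Sigma_\varepsilon$.

Finally, suppose $\|X(v',a')-X(v,a)\|\le r\le1/2$. Put $d'=k^2|\Delta v|^2+|\Delta\theta|$. Comparing third components gives $2aa'(1-e^{-d'})\le r^2$. So $1-e^{-d'}\le2r^2\le1/2$, and $d'\le4r^2$. Therefore

$$|\Delta a|\le r,\qquad|\Delta v|\le2r/k,\qquad|\Delta\theta|\le4r^2.$$

Fix $(v,a)$. For each $a'$, the last inequality confines $|v'|$ to an interval of length at most $16r^2/k^2$. The second confines $v'/|v'|$ to within $8r/k$ of $v/|v|$. In polar coordinates, the admissible $(v',a')$ thus have Lebesgue measure at most

$$C_m\,r\cdot\frac{r^2}{k^2}\cdot\Big(\frac rk\Big)^{m-1}=C_m\varepsilon^{(m+1)/2}r^{m+2}.$$

Proposition 2.2.b) proves a).

b) Take $f(x,x')=\varepsilon(h(x')-h(x))$, where

$$h(x):=\sup_p\big\{2k\langle p,u\rangle-|p|^2-\langle\Gamma(p,0),y\rangle\big\}.$$

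This function is convex and lower semicontinuous, and $|h(x)-k^2|u|^2|\le\|y\|$. So the assumptions hold. At $x=(v,0,\Gamma(kv,0))$ the supremum is attained at $p=kv$, and as above $x\in\Sigma_\varepsilon$ for $v\in V$. Two such points at distance at most $r\le1/2$ have $|\Delta v|\le2r/k$. Now apply Proposition 2.2 and Theorem 3.3.b). ■

### 3.3. Application to pseudomonotone variational inequalities

Let $T$ be a multivalued operator that is bounded on $D$ and has nonempty weakly compact values. Then $f(x,y)=\max_{z\in T(x)}\langle z,y-x\rangle$ satisfies $(B_2)$. So Theorem 3.3.a) covers the multivalued pseudomonotone variational inequalities of [8, Section 3.3] whenever the operator is bounded on $D$.

For single-valued operators, Hölder continuity with exponent above $1/2$ lowers the bound.

**Theorem 3.6.** *Assume $(B_1)$. Let $T:\mathcal H\to\mathcal H$ be pseudomonotone on $\mathcal H$ and $\alpha$-Hölder on bounded sets, where $0<\alpha\le1$. Let $f(x,y)=\langle T(x),y-x\rangle$. Then*

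$$\dim\Sigma_\varepsilon\le m+\min\{2,1/\alpha\}\quad\forall\varepsilon>0 .$$

*Proof.* Assumption $(B_2)$ holds, so by Theorem 3.3 we may suppose $\alpha>1/2$. Use the notation of Lemma 3.1 with $\lambda=\varepsilon$ and $\eta=0$. For $x,x'\in\Sigma_\varepsilon$ put

$$E:=\|\Delta x\|^2-\langle\Delta\xi,\Delta v\rangle,\qquad\tau:=\Delta s-\langle\bar\xi,\Delta v\rangle .$$

By (3) and (5),

$$f(x,x')\ge\varepsilon(E/2-\tau),\qquad f(x',x)\ge\varepsilon(E/2+\tau).\tag{8}$$

The set $\Sigma_\varepsilon$ is the union of the piece where $T=0$ and the pieces where $\|T\|\ge1/j$, $j=1,2,\dots$. It suffices to treat one piece. Below, $C$ may depend on the data and on $j$. We claim that on each piece

$$E\le C\|\Delta x\|\,|\tau|^\alpha.\tag{9}$$

On the first piece, (8) gives $E\le0$. On the others we may assume $E>0$ and, by (2) and symmetry, $f(x,x')\le0$. Then $|f(x,x')|\le\varepsilon|\tau|$ by (8).

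Let $z$ be the orthogonal projection of $\Delta x$ onto the line spanned by $T(x)$, and let $x''=x'-z$. Then

$$\|z\|\le\min\{j\varepsilon|\tau|,\|\Delta x\|\},\qquad\|x''-x\|\le\|\Delta x\|,\qquad\langle T(x),x''-x\rangle=0 .$$

Pseudomonotonicity gives $\langle T(x'')-T(x),x''-x\rangle\ge0$. Let $L$ be the Hölder constant of $T$ on $\overline B(0,3)$. Adding the inequalities (8), we obtain

$$\begin{aligned}
\varepsilon E&\le-\langle T(x')-T(x),\Delta x\rangle\\
&\le-\langle T(x')-T(x),z\rangle-\langle T(x')-T(x''),x''-x\rangle\\
&\le L\|\Delta x\|^\alpha\|z\|+L\|z\|^\alpha\|\Delta x\|\le2L\|\Delta x\|\,\|z\|^\alpha .
\end{aligned}$$

This proves (9). By Young's inequality,

$$\tfrac12\|\Delta x\|^2\le\langle\Delta\xi,\Delta v\rangle+C|\tau|^{2\alpha}.\tag{10}$$

Let $0<\rho\le1$. Classify the points as in the proof of Lemma 3.2, using a $\rho$-net for the bounded variable $w=v+\xi$. This time use intervals of length $\rho^{1/\alpha}$ for $\sigma=s+\frac12|v-w_0|^2$. There are at most $C\rho^{-m-1/\alpha}$ classes.

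Within one class, (6) gives $|\tau|\le\rho^{1/\alpha}+\rho|\Delta v|$. Since $2\alpha\ge1$ and $\rho|\Delta v|\le2$, it follows that $|\tau|^{2\alpha}\le C(\rho^2+\rho|\Delta v|)$. Now (6) and (10) yield

$$\tfrac12\|\Delta x\|^2\le C\rho^2+C\rho|\Delta v|-|\Delta v|^2\le C'\rho^2 .$$

Proposition 2.2.a) completes the proof. ■

To show that this is optimal we use a lacunary curve of the kind underlying Assouad's embedding theorem [3]. We prescribe a gradient along it in the manner of Whitney's extension theorem [14].

**Lemma 3.7.** *Let $1/2\le\alpha<1$. There are $d\in\mathbb N$, $\kappa\in(0,1/4]$, a curve $\gamma:\mathbb R\to\mathbb R^d$ with $|\gamma(t)|=\kappa$, and a $C^1$ function $\psi(t,y)$ on $\mathbb R\times\mathbb R^d$, of class $C^2$ in $y$, such that:*

a) *for each $\beta>\alpha$ there is $c>0$ with $|\gamma(t)-\gamma(t')|\ge c|t-t'|^\beta$ whenever $|t-t'|\le1$;*

b) *$|\partial_t\psi|\le1/4$, $\|\nabla_y^2\psi\|\le1/4$, and $\nabla_y\psi$ is $\alpha$-Hölder in $t$, uniformly in $y$;*

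c) *$\nabla_y\psi(t,\gamma(t))=\gamma(t)$ and $|\psi(t,\gamma(t))|\le1/32$.*

*Proof.* Put $\omega_j=2^{-j\alpha}(j+1)^{-2}$ for $j\ge0$. Then

$$\omega_{j+i}\le2^{-i\alpha}\omega_j\quad(i\ge0),\qquad2^{j-i}\omega_{j-i}\le(i+1)^22^{-i(1-\alpha)}\,2^j\omega_j\quad(0\le i\le j).\tag{11}$$

Choose $q$ with $\sum_{i\ge q}\big(2^{-i\alpha}+(i+1)^22^{-i(1-\alpha)}\big)\le1/4$. With $e_0,\dots,e_{q-1}$ the standard basis of $\mathbb C^q$, let

$$z_n(t)=\sum_{0\le j<n}\omega_j\exp(\mathrm i2^jt)\,e_{j\bmod q},\qquad z=\lim_n z_n .$$

Given $0<|\Delta t|\le1$, choose $j$ with $1\le2^j|\Delta t|\le2$. The increment of the $j$-th term has modulus at least $2\omega_j\sin\frac12>0.9\,\omega_j$. By (11), the other terms in the same coordinate contribute at most $\omega_j/2$. Hence $|\Delta z|\ge0.4\,\omega_j$, and $z$ has property a).

Let $d=2q+1$ and $\Pi(z)=(z,1)/\sqrt{1+|z|^2}\in\mathbb R^d$. This map is smooth, and bi-Lipschitz on bounded sets. Put $\gamma=\kappa\Pi(z)$ and $\gamma_n=\kappa\Pi(z_n)$. Then a) holds and $\gamma_0$ is constant. By (11),

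$$|\gamma-\gamma_n|\le C\kappa\omega_n,\qquad|\dot\gamma_n|\le C\kappa2^n\omega_n,$$

with $C$ independent of $n$ and $\kappa$.

Fix a smooth compactly supported map $h:\mathbb R^d\to\mathbb R^d$ with $h(y)=y$ for $|y|\le1$. Define $\psi=\langle\gamma_0,y\rangle+\sum_{n\ge0}\psi_n$, where

$$\psi_n(t,y):=2^{-n/2}\big\langle\gamma_{n+1}(t)-\gamma_n(t),\ h\big(2^{n/2}(y-\gamma_n(t))\big)\big\rangle .$$

Since $2^{n/2}\omega_n\le(n+1)^{-2}$, differentiation gives

$$|\psi_n|+|\partial_t\psi_n|+\|\nabla_y^2\psi_n\|\le\frac{C\kappa}{(n+1)^2},\qquad
|\nabla_y\psi_n|\le C2^{-n\alpha},\qquad|\partial_t\nabla_y\psi_n|\le C2^{n(1-\alpha)} .$$

These estimates give the stated smoothness and, for small $\kappa$, the numerical bounds in b) and c). The Hölder property follows from

$$\sum_n\min\{2^{-n\alpha},\,2^{n(1-\alpha)}|\Delta t|\}\le C|\Delta t|^\alpha .$$

For small $\kappa$ we also have $2^{n/2}|\gamma-\gamma_n|<1$ for all $n$. Then $\nabla_y\psi_n(t,\gamma(t))=\gamma_{n+1}(t)-\gamma_n(t)$, and summation gives the identity in c). ■

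**Theorem 3.8.** *Let $m\ge1$.*

a) *For all $\alpha\in(0,1]$ and $\varepsilon>0$, equality holds in Theorem 3.6 for some problem in a finite-dimensional space.*

b) *There is a continuous strongly pseudomonotone operator on a finite-dimensional space for which $\dim\Sigma_0=m+1$.*

*In both cases the sets $K(v)$ satisfy $(B_1)$ and are translates of one compact convex set.*

*Proof.* Take $x^g=0$.

a) For $\alpha=1$, let $T(u,a)=-\varepsilon(0,\max\{a,1\})$ on $\mathbb R^m\times\mathbb R$, and let $K(v)=\{v\}\times[0,2]$. This operator is Lipschitz and pseudomonotone, and $\Sigma_\varepsilon\supset V\times[1,2]$.

An example for $\alpha=1/2$ serves for all smaller $\alpha$, so let $1/2\le\alpha<1$. With $\psi$ from Lemma 3.7 and $x=(u,a,y)\in\mathbb R^m\times\mathbb R\times\mathbb R^d$, put

$$g(\theta,x):=\tfrac12|y|^2-2\psi(\theta,y)-a-\theta .$$

This $C^1$ function is convex in $x$, and $\partial_\theta g\le-1/2$. So $g(\cdot,x)$ has a unique zero $\theta(x)$, which is $C^1$ in $x$. The operator

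$$T(x):=\varepsilon\max\{a,1\}\,(\nabla_xg)(\theta(x),x)$$

is $\alpha$-Hölder on bounded sets by Lemma 3.7.b). It is pseudomonotone, because convexity gives

$$\begin{aligned}
\langle T(x),x'-x\rangle\ge0\ &\Rightarrow\ g(\theta(x),x')\ge0\ \Rightarrow\ \theta(x')\ge\theta(x)\\
&\Rightarrow\ g(\theta(x'),x)\le0\ \Rightarrow\ \langle T(x'),x-x'\rangle\le0 .
\end{aligned}\tag{12}$$

Let $K(v)=\{v\}\times[0,4]\times\overline B(0,\kappa)$. For $v\in V$ and $t\in[-3,-2]$, put

$$a(t)=\tfrac12\kappa^2-2\psi(t,\gamma(t))-t\in[1,4],\qquad x=X(v,t):=(v,a(t),\gamma(t)).$$

Then $\theta(x)=t$ and $T(x)=-\varepsilon a(t)(0,1,\gamma(t))$. For $x'=(v,a',y')\in K(v)$ it follows that

$$\langle T(x)+\varepsilon x,x'-x\rangle=\varepsilon(a(t)-1)\langle\gamma(t),\gamma(t)-y'\rangle\ge0 .$$

Thus $X$ takes its values in $\Sigma_\varepsilon$. By Lemma 3.7.a), for each $\beta>\alpha$ the preimage of a set of diameter $r$ has outer Lebesgue measure $O(r^{m+1/\beta})$. Proposition 2.2.b) gives $\dim\Sigma_\varepsilon\ge m+1/\alpha$.

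b) Use Lemma 3.7 with $\alpha=1/2$. For $x=(u,y)\in\mathbb R^m\times\mathbb R^d$, put

$$g(\theta,x):=\tfrac12|u|^2+\tfrac12|y|^2-\psi(\theta,y)-\theta,\qquad T(x):=(\nabla_xg)(\theta(x),x),$$

where $\theta(x)$ is again the zero of $g(\cdot,x)$. Now $\nabla_x^2g\ge\frac34I$. The last conclusion in (12) therefore improves to $\langle T(x'),x-x'\rangle\le-\frac38\|x-x'\|^2$, and $T$ is strongly pseudomonotone.

Let $K(v)=\{v\}\times\overline B(0,1)$. For $t\in[3/16,7/16]$, the number

$$\varrho(t):=\big(2t+2\psi(t,\gamma(t))-\kappa^2\big)^{1/2}$$

lies in $[1/2,1]$. For a unit vector $e\in\mathbb R^m$, the point $x=(\varrho(t)e,\gamma(t))$ has $\theta(x)=t$ and $T(x)=(\varrho(t)e,0)$. So it solves (1) with $v=\varrho(t)e$.

Two such points at distance at most $r$ have $|\Delta e|\le4r$ and $|\Delta t|=O(r^{1/\beta})$, for each $\beta>1/2$. Apply Proposition 2.2.b) with the product of surface measure (counting measure if $m=1$) and length. This gives $\dim\Sigma_0\ge(m-1)+2$. The reverse inequality follows from Theorem 3.3.c). ■
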